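# Rank Maximal Equal Transfer: Participation and the Uniform Guarantee in Probabilistic Social Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic voting rule is SD-uniform if every agent finds its outcome at least as good as the uniform lottery with respect to stochastic dominance (SD). Aziz, Luo, and Rizkallah (2017) showed that this guarantee rules out very strong SD-participation. We ask how much of it survives under strong SD-participation, when the number of agents is unbounded. With ex post efficiency all of it survives, as we show with a polynomial-time rule called RMET (Rank Maximal Equal Transfer). We also characterize the lotteries that SD-uniform rules with strong SD-participation can return. With SD-efficiency almost none of it survives. For $m$ alternatives and strict preferences, the best attainable fraction of the guarantee lies between $1/m$ and $O(\log^7 m/m)$. The upper bound assumes neither anonymity nor neutrality. With both, it improves to $O(\log m/m)$.

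## 1 Introduction

An agent who is invited to vote can compare the outcome with two benchmarks. One is the outcome she would get by abstaining, and the other is the outcome of choosing an alternative at random. A probabilistic social choice function (PSCF) satisfies *strong SD-participation* if its outcome is always at least as good as the first benchmark with respect to stochastic dominance. It is *SD-uniform* if the same holds for the second. When lotteries represent shares of air time, SD-uniformity says that a listener's $k$ favourite genres out of $m$ are played at least a fraction $k/m$ of the time.

Aziz, Luo, and Rizkallah [5] introduced Rank Maximal Equal Contribution (RMEC), an ex post efficient rule under which voting is strictly better than abstaining whenever an improvement is conceivable. They observed that RMEC is not SD-uniform, and that no rule with this very strong form of participation can be. Their argument uses only the demand for a strict gain. Without that demand, the constant uniform lottery meets both benchmarks, but it ignores the votes. We therefore ask how much of the uniform guarantee an *efficient* rule with strong SD-participation can give. The answer depends sharply on the notion of efficiency.

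| | RMEC | BO | CB | RMET |
|---|:-:|:-:|:-:|:-:|
| SD-efficient | – | + | + | – |
| Ex post efficient | + | + | + | + |
| Very strong SD-participation | + | – | – | – |
| Strong SD-participation | + | + | – | + |
| SD-participation | + | + | + | + |
| SD-uniform | – | – | + | + |

*Table 1. Properties of RMEC, BO (the uniform lottery over Borda winners), CB (constrained Borda, Section 5), and RMET. A plus means that the property holds for every number of alternatives.*

**Contributions.** We first present Rank Maximal Equal Transfer (RMET). It is anonymous, neutral, polynomial-time computable, ex post efficient, and SD-uniform, and it satisfies strong SD-participation. A mixture of RMET and RMEC satisfies very strong SD-participation and gives a $1-\varepsilon$ fraction of the guarantee, for any $\varepsilon\in(0,1)$. These results allow ties.

RMET starts from the uniform lottery and moves probability from an alternative only to alternatives that everyone likes at least as much. We prove that every SD-uniform rule with strong SD-participation has this form. It follows that such a rule can be SD-efficient if and only if $m\le3$.

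Our main result is that SD-efficiency destroys nearly the whole guarantee. For large $m$, every SD-efficient PSCF with strong SD-participation has a strict profile at which some agent's best $\Omega(m/\log^3m)$ alternatives receive total probability $O(\log^4m/m)$. For anonymous and neutral rules, some agent's best $m/(2\log m)$ alternatives receive less than $16/m$. On strict profiles, a very simple rule with both properties gives probability at least $1/m$ to each agent's first choice. The first bound is therefore tight up to polylogarithmic factors, and the second probability bound is tight up to a constant.

## 2 Related Work

Brandl, Brandt, and Hofbauer [8] formalized the three participation notions and showed that BO is SD-efficient and satisfies strong SD-participation. Aziz [1] examined these notions for further rules. The closest work to ours is [5], from which we take the question, the use of rank vectors, and the core of the participation argument in Proposition 2. Its incompatibility result concerns exact SD-uniformity and very strong participation. We are not aware of earlier bounds on approximate SD-uniformity under participation.

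Bogomolnaia, Holzman, and Moulin [6] study guarantees given by a distribution over ranks, for a fixed electorate. They prove that the uniform guarantee dominates all other feasible ones once there are at least as many agents as alternatives. This makes it the natural target when the electorate is unbounded.

For dichotomous preferences, the Nash product rule combines efficiency, participation, and fair shares [2, 7]. For strict preferences, random dictatorship is SD-efficient, satisfies very strong SD-participation, and gives each of $n$ agents probability at least $1/n$ on her first choice. Our negative results hold on the strict domain, so they do not stem from the known difficulties with ties.

Brandt, Lederer, and Suksompong [11] show that, for $m\ge4$, no anonymous and neutral rule satisfies efficiency and strict participation with respect to the pairwise comparison extension. Brandt, Geist, and Peters [10] extend the no-show paradox for Condorcet extensions to strong SD-participation. Like these impossibility proofs, ours carry information from a profile to larger ones. We also exploit the fact that SD-efficiency constrains the support of a lottery [3].

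## 3 Preliminaries

Let $A$ be a set of $m$ alternatives. A *profile* $R$ assigns a weak order $\succsim_i$ on $A$ to each agent $i$ in a finite nonempty set $N\subseteq\mathbb N$, and $n=|N|$. It is *strict* if no agent has ties. We list preferences from best to worst. We write $R_{-i}$ for $R$ without agent $i$, and $R+R'$ for the union of two profiles with disjoint sets of agents. Logarithms are to base 2.

A PSCF $f$ maps each profile to a lottery over $A$. It is *anonymous* if renaming agents leaves the outcome unchanged, and *neutral* if renaming alternatives renames the outcome accordingly.

An *upper set* of agent $i$ has the form $\{x:x\succsim_i y\}$, and a *lower set* has the form $\{x:y\succsim_i x\}$. We write $p\succsim_i^{SD}q$ if $p(U)\ge q(U)$ for all upper sets $U$ of $i$, and $p\succ_i^{SD}q$ if in addition some inequality is strict.

**Efficiency.** A lottery $p$ is *SD-efficient* if no $q$ has $q\succsim_i^{SD}p$ for all $i$ and $q\succ_i^{SD}p$ for some $i$. It is *ex post efficient* if Pareto dominated alternatives have probability zero. The first property implies the second. A PSCF has either property if all its outcomes do.

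**Participation.** The following conditions range over all profiles $R$ with $n\ge2$ and all agents $i$ of $R$.

- *SD-participation:* $f(R_{-i})\succ_i^{SD}f(R)$ never holds.
- *Strong SD-participation:* $f(R)\succsim_i^{SD}f(R_{-i})$.
- *Very strong SD-participation:* in addition, $f(R)\succ_i^{SD}f(R_{-i})$ whenever some lottery $p$ has $p\succ_i^{SD}f(R_{-i})$.

Adding agents one at a time gives the following lemma.

**Lemma 1.** *Let $f$ satisfy strong SD-participation. If $U$ is an upper set of every agent in $R'$, then $f(R+R')(U)\ge f(R)(U)$. If $Q$ is a lower set of every agent in $R'$, then $f(R+R')(Q)\le f(R)(Q)$.*

**Uniformity.** A PSCF is *$\alpha$-SD-uniform* if $f(R)(U)\ge\alpha|U|/m$ for every profile $R$ and every upper set $U$ of every agent in $R$. SD-uniformity is the case $\alpha=1$.

## 4 Rank Maximal Equal Transfer

For a profile $R$ and an alternative $x$, let
$$D_R(x)=\{y\in A: y\succsim_i x\text{ for all }i\in N\}.$$
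A lottery is a *Pareto transfer* at $R$ if it can be written as $\frac1m\sum_{x\in A}p_x$, where each $p_x$ is a lottery over $D_R(x)$. Every agent weakly SD-prefers a Pareto transfer to the uniform lottery.

As in [5], the *rank vector* of $y$ has as its $k$-th entry the number of agents whose $k$-th indifference class contains $y$. Rank vectors are compared lexicographically, and larger is better. They are always computed with respect to all of $A$.

RMEC lets every agent spend $1/n$ on her rank maximal first choices. In RMET each alternative starts with probability $1/m$, and every agent may redirect a $1/n$ part of it to alternatives that nobody finds worse.

**Algorithm 1 (RMET).**

1. For each agent $j$ and alternative $x$, take $j$'s most preferred alternatives in $D_R(x)$. Let $F(j,x,R)$ consist of those among them with the best rank vector.
2. For each pair $(j,x)$, spread probability $1/(nm)$ uniformly over $F(j,x,R)$.
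3. Return the sum of these contributions.

**Example 1.** Consider the profile
$$1:\ a,c,d,b\qquad 2:\ b,c,a,d\qquad 3:\ \{a,c\},b,d.$$
Here $D_R(x)=\{x\}$ for $x\ne d$, and $D_R(d)=\{a,c,d\}$. The rank vectors of $a$ and $c$ are $(2,0,1,0)$ and $(1,2,0,0)$. Agents 1 and 3 send their parts of the share of $d$ to $a$, and agent 2 sends hers to $c$. The outcome is $\frac5{12}a+\frac14b+\frac13c$. RMEC returns $\frac23a+\frac13b$, which gives only $1/3$ to the better half of agent 2's ranking.

## 5 Properties of RMET

**Proposition 1.** *RMET is anonymous, neutral, polynomial-time computable, SD-uniform, and ex post efficient.*

*Proof.* The first three properties are clear from Algorithm 1. The outcome is a Pareto transfer, so RMET is SD-uniform. Suppose that $z$ Pareto dominates some $y\in F(j,x,R)$. Then $z$ is also a most preferred alternative of $j$ in $D_R(x)$, and it has a better rank vector than $y$. This is a contradiction. ∎

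When an agent joins, the sets $D_R(x)$ may shrink, and other agents may lose their earlier choices. This never harms the newcomer.

**Proposition 2.** *RMET satisfies strong SD-participation. Moreover, $\mathrm{RMET}(R)\succ_i^{SD}\mathrm{RMET}(R_{-i})$ whenever some Pareto transfer $t$ at $R$ has $t\succ_i^{SD}\mathrm{RMET}(R_{-i})$.*

*Proof.* Let $q=\mathrm{RMET}(R)$ and $p=\mathrm{RMET}(R_{-i})$. Write $q=\frac1n\sum_jq_j$ and $p=\frac1{n-1}\sum_{j\ne i}p_j$, where $q_j$ and $p_j$ are agent $j$'s total contributions, rescaled to lotteries.

Fix $j\ne i$, an alternative $x$, and alternatives $y\in F(j,x,R_{-i})$ and $y'\in F(j,x,R)$. We claim that $y'\succsim_i y$.

If $y\notin D_R(x)$, then $y'\succsim_i x\succ_i y$. Suppose instead that $y\in D_R(x)$. As $D_R(x)\subseteq D_{R_{-i}}(x)$, agent $j$ is indifferent between $y$ and $y'$, and both are most preferred by her in both sets. Hence the rank vector of $y$ is at least that of $y'$ in $R_{-i}$. If $y\succ_i y'$, it would be strictly better in $R$, contradicting $y'\in F(j,x,R)$.

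The claim gives $q_j\succsim_i^{SD}p_j$ for all $j\neq i$, and so
$$q\ \succsim_i^{SD}\ \tfrac{n-1}{n}\,p+\tfrac1n\,q_i.\tag{1}$$

Agent $i$ ranks every member of $D_{R_{-i}}(x)\setminus D_R(x)$ below $x$. Thus she likes the members of $F(i,x,R)$ at least as much as every member of $D_{R_{-i}}(x)$. It follows that $q_i\succsim_i^{SD}t$ for every Pareto transfer $t$ at $R_{-i}$. These include $p$ and all Pareto transfers at $R$. Both statements now follow from (1). ∎

Restricting attention to Pareto transfers may look wasteful, since many other lotteries can meet the uniform guarantee at a given profile. The next result shows that participation excludes all of them.

**Proposition 3.** *Let $R$ be a profile and $p$ a lottery. Some SD-uniform PSCF $f$ with strong SD-participation has $f(R)=p$ if and only if $p$ is a Pareto transfer at $R$.*

*Proof.* Let $p=\frac1m\sum_xp_x$ be a Pareto transfer at $R$. Define $f_{xy}(R')$ to be $y$ if $y\in D_{R'}(x)$, and $x$ otherwise. A new agent can change this outcome only from $y$ to $x$, and only if she strictly prefers $x$. Hence $f=\frac1m\sum_{x,y}p_x(y)f_{xy}$ satisfies strong SD-participation. It always returns a Pareto transfer, and $f(R)=p$.

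Conversely, let $f$ satisfy both axioms, and suppose that $p=f(R)$ is not a Pareto transfer. By the supply–demand theorem [13], $p$ is a Pareto transfer if and only if $p\big(\bigcup_{x\in S}D_R(x)\big)\ge|S|/m$ for all $S\subseteq A$. Let $U$ be the union for a set $S$ that violates this condition. Then $p(U)<|U|/m$, and $D_R(y)\subseteq U$ for every $y\in U$. The complement $C=A\setminus U$ has $p(C)>|C|/m$.

Add one agent for every strict order that puts $C$ above $U$. By Lemma 1, the probability of $C$ still exceeds $|C|/m$, so some $x\in C$ has probability greater than $1/m$. Next add one agent for every strict order that puts $x$ first, and let $q$ be the resulting outcome. Lemma 1 gives $q(x)>1/m$.

Every $z\ne x$ is ranked last by some agent, so SD-uniformity gives $q(z)\le1/m$. Consequently $q(y)<1/m$ for some $y\ne x$.

Some agent strictly prefers $y$ to $x$. If $y\in C$, there is one in the first group that we added. If $y\in U$, there is one in $R$, because $x\notin D_R(y)$. For this agent, the upper set $H$ of alternatives at least as good as $y$ contains $y$ and omits $x$. Thus $q(H)<|H|/m$, contradicting SD-uniformity. ∎

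By Propositions 2 and 3, an agent gains strictly by voting under RMET whenever *any* SD-uniform rule with strong SD-participation would give her something strictly better than $\mathrm{RMET}(R_{-i})$. Full very strong participation costs an arbitrarily small part of the guarantee.

**Proposition 4.** *For every $\varepsilon\in(0,1)$, there is an anonymous, neutral, ex post efficient, $(1-\varepsilon)$-SD-uniform PSCF with very strong SD-participation.*

*Proof.* For $n$ agents, put $\varepsilon_n=\varepsilon n/(n+1)$ and use $f=(1-\varepsilon_n)\,\mathrm{RMET}+\varepsilon_n\,\mathrm{RMEC}$. Only participation needs proof.

Fix an upper set $U$ of agent $i$, and let $\beta$ and $\gamma$ be its probabilities under RMET and RMEC at $R_{-i}$. At $R$, its RMET probability is at least $\beta$. Its RMEC probability is at least $\gamma+(1-\gamma)/n$, by the proof of (1) with $A$ in place of the sets $D_R(x)$ and $D_{R_{-i}}(x)$.

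Let $\delta=\varepsilon_n-\varepsilon_{n-1}=\varepsilon/(n(n+1))$. Since $\varepsilon_n/n=n\delta$,
$$f(R)(U)-f(R_{-i})(U)\ \ge\ \delta(\gamma-\beta)+n\delta(1-\gamma)=\delta(1-\beta)+(n-1)\delta(1-\gamma).$$
This is nonnegative, and it is positive unless $f(R_{-i})(U)=1$. ∎

We now turn to SD-efficiency. Let $S$ and $S'$ be disjoint sets of equal size. For an agent with strict preferences, $S'$ *covers* $S$ if she ranks some member of $S'$ above all of $S$, and she ranks all of $S'$ above all but at most one member of $S$.

**Lemma 2.** *If $S'$ covers $S$ for every agent of a strict profile, then every SD-efficient lottery gives probability zero to some member of $S$.*

*Proof.* For every $k$, each agent prefers her $k$-th best member of $S'$ to her $k$-th best member of $S$. If all members of $S$ had positive probability, we could remove a small amount from each and add the same amount to each member of $S'$. Every agent would strictly SD-prefer the result. ∎

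**Proposition 5.** *There is an SD-efficient and SD-uniform PSCF with strong SD-participation if and only if $m\le3$.*

*Proof.* For $m\ge4$, we break ties in the standard example of SD-inefficiency from [4], and append any further alternatives at the bottom:
$$1:\ a,c,b,d\qquad2:\ a,d,b,c\qquad3:\ b,c,a,d\qquad4:\ b,d,a,c.$$
Since $D_R(c)=\{c\}$ and $D_R(d)=\{d\}$, Proposition 3 forces both $c$ and $d$ into the support. But $\{a,b\}$ covers $\{c,d\}$ for all agents, so Lemma 2 rules out SD-efficiency.

For $m\le3$, we show that RMET is SD-efficient. Suppose that $q$ SD-dominates its outcome $p$. Let $G=\{x:q(x)>p(x)\}$ and $H=\{x:q(x)<p(x)\}$. One of these two nonempty sets is a singleton. In either case, comparing the upper sets at members of $H$ shows that every agent weakly prefers each member of $G$ to each member of $H$. At least one of these preferences is strict, so some member of $H$ is Pareto dominated. This contradicts Proposition 1. ∎

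The negative part needs *strong* participation. Let CB maximize the expected total Borda score among the lotteries that every agent weakly SD-prefers to the uniform one. It is SD-uniform and SD-efficient. If $\mathrm{CB}(R_{-i})\succ_i^{SD}\mathrm{CB}(R)$, then each of these lotteries is feasible for both problems, and the former has the larger score at $R$, a contradiction. So CB satisfies SD-participation, by the welfare argument of [9].

## 6 Approximate Uniformity under SD-Efficiency

Proposition 5 leaves open whether an SD-efficient rule could keep, say, half of the guarantee. In this section all profiles are strict, and PSCFs need only be defined on strict profiles. The upper bounds then also apply to rules that allow ties. We begin with a baseline.

**Proposition 6.** *On strict profiles, the uniform lottery over all alternatives that some agent ranks first is anonymous, neutral, and SD-efficient, and it satisfies strong SD-participation. It gives every first choice probability at least $1/m$, and so it is $\frac1m$-SD-uniform.*

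*Proof.* A dominating lottery would have to give every first choice at least its current probability, and would therefore be the same lottery. A new agent either leaves the outcome unchanged or mixes it with her first choice. The other claims are immediate. ∎

### Anonymous and neutral rules

The idea behind both upper bounds is to eliminate, one layer at a time, the alternatives that could serve a certain group of agents. SD-efficiency creates zero probabilities through Lemma 2, and participation preserves them through Lemma 1. Each layer is twice as large as the one before, but each agent in the group likes only one of its members.

**Proposition 7.** *Let $m\ge16$, and let $f$ be anonymous, neutral, and SD-efficient and satisfy strong SD-participation. At some strict profile, some agent has an upper set of size at least $m/(2\log m)$ and probability less than $16/m$. Hence $f$ is not $\alpha$-SD-uniform for any $\alpha\ge32\log m/m$.*

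*Proof.* Put $L=\lfloor\log m\rfloor-3$. Choose disjoint sets $V,S_0,\dots,S_L$ with $|V|=\lfloor m/(2L+2)\rfloor$ and $|S_j|=2^j$. Write $Y_\ell=V\cup S_0\cup\dots\cup S_{\ell-1}$, so that $Y_0=V$. For each $0\le\ell<L$, choose new disjoint sets $S'_\ell$ and $Y'_\ell$ of sizes $|S_\ell|$ and $|Y_\ell|$. This uses at most $(L+1)|V|+2^{L+2}\le m$ alternatives. Let $E$ contain the rest.

The profile $R_0$ has one agent for every ranking of the form
$$s_L,\dots,s_0,\ \ V,\ \ S_L\setminus\{s_L\},\dots,S_1\setminus\{s_1\},\ \ S'_0,Y'_0,\dots,S'_{L-1},Y'_{L-1},\ \ E,$$
where $s_j\in S_j$ and the order within each listed set is arbitrary. Let $\pi_\ell$ be an involution that exchanges $S_\ell$ with $S'_\ell$ and $Y_\ell$ with $Y'_\ell$, and fixes everything else. Define $R_{\ell+1}=R_\ell+\pi_\ell R_\ell$, with new agents in the second part.

We show by induction that $f(R_\ell)(Y_\ell)=0$. This holds for $\ell=0$, because the only member of $S_0$ Pareto dominates all of $V$.

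Let $\ell<L$ and $Q=E\cup\bigcup_{j>\ell}(S'_j\cup Y'_j)$. The involutions $\pi_0,\dots,\pi_{\ell-1}$ fix every member of $E$, and of $S_j$, $S'_j$, and $Y'_j$ for $j\ge\ell$. Hence the profile $R_\ell$ has three properties:

1. Every ranking ends with $S'_\ell$, $Y'_\ell$, and $Q$, in this order.
2. The set $S_{\ell+1}$ covers $S_\ell\cup S'_\ell$ for every agent.
3. The multiset of rankings is invariant under permutations of $S_\ell$ and under permutations of $S'_\ell$.

By property 1, the members of $Q$ are Pareto dominated in $R_\ell$, so $f(R_\ell)(Y_\ell\cup Q)=0$. This set is a lower set of every agent in $\pi_\ell R_\ell$. Lemma 1 gives $f(R_{\ell+1})(Y_\ell)=0$.

Properties 2 and 3 also hold for $\pi_\ell R_\ell$, and $R_{\ell+1}$ is invariant under $\pi_\ell$. By anonymity and neutrality, all members of $S_\ell\cup S'_\ell$ have equal probability at $R_{\ell+1}$. By Lemma 2, this probability is zero. Thus $f(R_{\ell+1})(Y_{\ell+1})=0$.

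Finally, choose $s_L\in S_L$ with probability at most $2^{-L}<16/m$ at $R_L$. An agent of $R_0$ who ranks it first has an upper set $\{s_L,\dots,s_0\}\cup V$ contained in $\{s_L\}\cup Y_L$. This set has more than $m/(2L+2)\ge m/(2\log m)$ members. ∎

### Arbitrary rules

**Proposition 8.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all sufficiently large $m$. If $f$ is SD-efficient and satisfies strong SD-participation, then at some strict profile, some agent has an upper set $U$ with*
$$|U|\ge \frac{c_1m}{\log^3m}\qquad\text{and}\qquad f(R)(U)\le\frac{c_2\log^4m}{m}.$$
*Hence $f$ can be $\alpha$-SD-uniform only for $\alpha=O(\log^7m/m)$.*

Without symmetry, Lemma 2 provides only one zero in each layer, and the rule decides where it lies. To merge two profiles, the agents in each must rank the relevant zeros of the other at the bottom. Changing their rankings for this purpose may in turn move their own zeros.

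We resolve this circularity by letting each profile make many guesses about the other. Lemma 3 shows that both can guess correctly. It is a bipartite analogue of Erdős's lower bound for tournaments in which every $r$ players are beaten by a common player [12].

**Lemma 3.** *Let $T$ be a nonempty set with $|T|<2^r$, and let $\varphi_1,\varphi_2:T^r\to T$. There are $v_1,v_2\in T^r$ such that $\varphi_1(v_1)$ is an entry of $v_2$ and $\varphi_2(v_2)$ is an entry of $v_1$.*

*Proof.* Set $M(a,b)=1$ if some $v$ with entry $b$ has $\varphi_1(v)=a$, and $M(a,b)=0$ otherwise. Suppose that the lemma fails. Then $M(a,\varphi_2(v))=0$ whenever $a$ is an entry of $v$. By the minimax theorem, one of two cases holds.

In the first case, some distribution $\nu$ on $T$ has $\sum_b\nu(b)M(a,b)\le\frac12$ for all $a$. Draw the entries of $v$ independently from $\nu$. The event $\varphi_1(v)=a$ requires $M(a,b)=1$ for all entries $b$, so it has probability at most $2^{-r}$.

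In the second case, some distribution $\mu$ has $\sum_a\mu(a)M(a,b)\ge\frac12$ for all $b$. Draw the entries independently from $\mu$. The event $\varphi_2(v)=b$ requires $M(a,b)=0$ for all entries $a$, so it has probability at most $2^{-r}$.

In either case the probabilities sum to at most $|T|2^{-r}<1$, which is impossible. ∎

We must also ensure that wrong guesses are harmless. For this we use two standard results.

- **Sauer–Shelah lemma [15, 16].** Let $\mathcal F$ be a family of subsets of a $k$-element set. If for every $w$-element subset $J$ some subset of $J$ is not of the form $X\cap J$ with $X\in\mathcal F$, then $|\mathcal F|\le\sum_{h<w}\binom kh$.
- **Hoeffding's inequality [14].** For $t\ge0$, $\Pr[\mathrm{Bin}(k,\frac12)\le\frac k2-t]\le e^{-2t^2/k}$.

Fix $f$ as in Proposition 8 and an integer $L\ge0$ with $2^L\le m$. Put $\lambda=\lceil\log m\rceil$ and $r=2\lambda^2$, and define
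$$d_\ell=1+\ell r,\qquad w_0=4r^2,\qquad w_{\ell+1}=2w_\ell+4r\lceil\sqrt{w_\ell}\,\rceil+2r^2+2^{\ell+1}.$$

A *frame of level $\ell$*, for $0\le\ell\le L$, consists of an infinite set of agent names and a partition of $A$ into the following parts:

- *layers* $S_\ell,\dots,S_L$ with $|S_j|=2^j$;
- a *workspace* $W$ with $|W|=w_\ell$;
- $d_\ell$ nonempty *blocks* $V_\tau$, each with a prescribed strict order;
- a possibly empty *tail* $B$, with a prescribed strict order.

**Lemma 4.** *For every frame of level $\ell$, there are a strict profile $R$ using the given names, a block $V_\sigma$, and a set $Z\subseteq W$ with $|Z|\le2\ell$ such that:*

*(a) every agent ranks $B$ at the bottom and respects the prescribed orders of $B$ and of all blocks;*

*(b) $S_{j+1}$ covers $S_j$ for every agent and all $\ell\le j<L$;*

*(c) $f(R)$ gives probability zero to $Z$ and to all blocks;*

*(d) for every $(s_\ell,\dots,s_L)\in S_\ell\times\dots\times S_L$, the set $\{s_\ell,\dots,s_L\}\cup Z\cup V_\sigma$ is an upper set of some agent.*

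By (a), the tail is Pareto dominated, so it also has probability zero.

*Proof.* For $\ell=0$ there is one block, $V_1$. For each $(s_0,\dots,s_L)$, take one agent with the ranking
$$s_L,\dots,s_0,\ \ V_1,\ \ S_L\setminus\{s_L\},\dots,S_1\setminus\{s_1\},\ \ W,\ \ B,$$
respecting the prescribed orders. The only member of $S_0$ Pareto dominates all of $V_1$, so the claims hold with $Z=\emptyset$.

Assume the lemma for level $\ell<L$, and take a frame of level $\ell+1$. Split its names into two infinite sets $I_1$ and $I_2$. Split its workspace into two sets $S^1,S^2$ of size $2^\ell$, one alternative $g_\tau$ for each block $V_\tau$, and a remaining *pool* $P$. Let $V_\tau^+=\{g_\tau\}\cup V_\tau$, ordered with $g_\tau$ first and then as prescribed. Write $w=w_\ell$ and $t=2r\lceil\sqrt w\,\rceil$. Since $d_{\ell+1}\le r^2$,
$$|P|\ge2w+2t+r^2.$$

*Step 1: candidate profiles.* A *token* is a pair $(\sigma,Z)$, where $\sigma$ indexes a block, $Z\subseteq P$, and $|Z|\le2\ell$. The number of tokens is at most $m^{2\ell+1}<2^r$. A *guess* is an $r$-tuple of tokens, so there are fewer than $2^{r^2}$ guesses.

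For a guess $v$, let $C(v)$ be the union of the sets $V_\sigma^+\cup Z$ over its entries $(\sigma,Z)$. It meets at most $r$ of the sets $V_\tau^+$ and contains at most $2\ell r\le r^2$ members of $P$. In particular, $|P\setminus C(v)|\ge2w+2t$.

For $c\in\{1,2\}$, a guess $v$, and a set $J\subseteq P\setminus C(v)$ of size $w$, form a frame of level $\ell$ as follows.

- The names are $I_c$, the layers are $S^c,S_{\ell+1},\dots,S_L$, and the workspace is $J$.
- The blocks are $d_\ell=d_{\ell+1}-r$ of the sets $V_\tau^+$ that are disjoint from $C(v)$.
- The tail contains everything else. Its order ends with $C(v)$ followed by $B$, and respects the orders of $B$ and of each $V_\tau^+$ that it contains.

The induction hypothesis provides a profile $R(c,v,J)$ and a token $(\sigma(c,v,J),Z(c,v,J))$ with $Z(c,v,J)\subseteq J$. Fix these choices for all triples. Using (c) and the fact that the tail has probability zero, we obtain:

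(∗) *The outcome at $R(c,v,J)$ is zero on $B$, on every $V_\tau^+$, on $P\setminus J$, and on $Z(c,v,J)$.*

*Step 2: a common set of zeros.* We claim that some $X\subseteq P$ has the following property. For every $c$ and $v$, there is a set $J\subseteq P\setminus C(v)$ of size $w$ with
$$X\cap J=Z(c,v,J).\tag{2}$$

Fix $c$ and $v$, and let $\mathcal F$ consist of the sets $X\cap(P\setminus C(v))$ for which no such $J$ exists. For every $w$-element set $J\subseteq P\setminus C(v)$, no member of $\mathcal F$ meets $J$ in exactly $Z(c,v,J)$. The Sauer–Shelah lemma therefore applies. A uniformly random $X\subseteq P$ fails for $(c,v)$ with probability at most
$$\Pr\big[\mathrm{Bin}(|P\setminus C(v)|,\tfrac12)<w\big]\le\Pr\big[\mathrm{Bin}(2w+2t,\tfrac12)\le w\big]\le e^{-t^2/(w+t)}\le e^{-2r^2}.$$
The last inequality holds because $t^2/(w+t)$ increases with $t$, $t\ge2r\sqrt w$, and $2r\sqrt w\le w$. There are fewer than $2\cdot2^{r^2}$ pairs $(c,v)$, so a union bound proves the claim.

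Fix such an $X$, and for each $(c,v)$ fix a set $J$ satisfying (2). By (∗) and (2), the outcome at the corresponding profile is zero on all of
$$K=B\cup X\cup\bigcup_\tau V_\tau^+.$$

*Step 3: merging two profiles.* Let $T$ be the set of tokens $(\sigma,Z)$ with $Z\subseteq X$. For $v\in T^r$, let $\varphi_c(v)$ be the token of the profile just selected for $(c,v)$. It belongs to $T$ by (2).

Apply Lemma 3 to obtain guesses $v_1$ and $v_2$. Let $R^c$ be the profile selected for $(c,v_c)$, with token $(\sigma_c,Z_c)$. Put $R=R^1+R^2$.

The set $B\cup C(v_2)$ is a lower set of every agent in $R^2$. It is contained in $K$, so it has probability zero at $R^1$. By Lemma 1, it has probability zero at $R$. Since $(\sigma_1,Z_1)$ is an entry of $v_2$, it contains $V_{\sigma_1}^+\cup Z_1$. Exchanging the roles of the two profiles, we conclude that
$$f(R)(V_{\sigma_c}^+\cup Z_c)=0\qquad\text{for }c=1,2.\tag{3}$$

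*Step 4: one more zero.* For every agent in $R^c$, the layer $S_{\ell+1}$ covers $S^c$, and $S^{3-c}$ lies in the tail. Hence $S_{\ell+1}$ covers $S^1\cup S^2$ for every agent in $R$. By Lemma 2, there are $c\in\{1,2\}$ and $s\in S^c$ with $f(R)(s)=0$. Set
$$\sigma=\sigma_c,\qquad Z=Z_c\cup\{g_\sigma,s\}.$$
Then $Z\subseteq W$ and $|Z|\le2\ell+2$.

Properties (a) and (b) are inherited from $R^1$ and $R^2$. Every agent respects the order of each $V_\tau^+$, so $g_\tau$ Pareto dominates all of $V_\tau$. Together with (3) and the choice of $s$, this proves (c).

For (d), fix $(s_{\ell+1},\dots,s_L)$. By (d) for $R^c$, some agent has the upper set
$$\{s,s_{\ell+1},\dots,s_L\}\cup Z_c\cup V_\sigma^+=\{s_{\ell+1},\dots,s_L\}\cup Z\cup V_\sigma.$$
This completes the induction. ∎

*Proof of Proposition 8.* We first bound the size of the workspace. The recurrence gives $w_\ell\ge4r^22^\ell$, and hence
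$$\frac{w_{\ell+1}}{2w_\ell}\le1+\frac{4r}{\sqrt{w_\ell}}+\frac{r^2+2^\ell}{w_\ell}\le1+3\cdot2^{-\ell/2}+\frac1{4r^2}.$$
The product of the right-hand sides over $0\le\ell<\lambda$ is bounded by an absolute constant. Thus there is an absolute constant $\kappa$ with $w_\ell\le\kappa r^22^\ell$ for all $\ell\le\lambda$.

For large $m$, let $L$ be the largest integer with $(\kappa r^2+1)2^L\le m/2$. Then $2^{-L}=O(\log^4m/m)$ and $d_L=O(\log^3m)$. The layer $S_L$ and a workspace of size $w_L$ occupy at most half of $A$. So there is a frame of level $L$ whose blocks all have size $\lfloor m/(2d_L)\rfloor=\Omega(m/\log^3m)$.

Apply Lemma 4 to this frame, and choose $s\in S_L$ with $f(R)(s)\le2^{-L}$. By (d), $U=\{s\}\cup Z\cup V_\sigma$ is an upper set of some agent. By (c), its probability is at most $2^{-L}$. ∎

## 7 Discussion

Any two of SD-efficiency, SD-uniformity, and strong SD-participation can be satisfied together, as CB, BO, and RMET show. Replacing SD-efficiency by ex post efficiency removes the conflict among the three. Replacing SD-uniformity by an approximation helps very little: on strict profiles, no SD-efficient rule with strong SD-participation improves on the factor of Proposition 6 by more than a polylogarithmic amount.

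The proofs of Propositions 7 and 8 use only a small part of participation. They need just that an agent's vote never brings into the support an alternative she finds worse than everything previously in it. Both bounds therefore also hold when agents judge a lottery by its worst possible outcome.

**Other status quo lotteries.** The uniform lottery can be replaced by any fixed lottery $\mu$. Give alternative $x$ the initial share $\mu(x)$ in Algorithm 1 and in the definition of a Pareto transfer. The proofs of Propositions 2 and 3 then go through with $\mu(S)$ in place of $|S|/m$. Thus, under strong SD-participation, an ex ante guarantee relative to a status quo can always be realized by moves that harm nobody ex post.

Two questions remain open. The first is whether the logarithmic factors in the approximation bounds can be removed. The second concerns larger upper sets, since those in our constructions have size $o(m)$. We do not know whether an SD-efficient rule with strong SD-participation can give every agent a probability bounded away from zero, independently of $m$ and $n$, on the better half of her ranking.
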